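# The limits of average worst-case response time minimization in fixed-priority scheduled real-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For preemptive tasks with constrained deadlines on one processor, Zhao and Zeng showed that a quadratic number of response time evaluations yields a schedulable priority order of minimum average worst-case response time. We determine how far this result extends. (1) For every fixed δ > 0, the problem becomes strongly NP-hard when deadlines may reach 1 + δ times the periods, even at total utilization at most δ. (2) For arbitrary deadlines, an order that meets every deadline and is within a factor 1 + ε of the optimum can be found in $N^{\mathrm{poly}(1/\varepsilon)}$ steps, where $N$ is the input length and one response time or busy period evaluation counts as a step. (3) Under the Exponential Time Hypothesis, the exponent of any such scheme must grow at least linearly in 1/ε. (4) For non-preemptive tasks under the exact analysis, the problem is NP-hard already with constrained deadlines. None of the lower bounds relies on the difficulty of computing response times.

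**Keywords** Average worst-case response time · Priority assignment · Arbitrary deadlines · Lower bounds · Approximation scheme

## 1 Introduction

The designer of a fixed-priority system often needs more than schedulability. Control quality and end-to-end latency both degrade as worst-case response times (WCRTs) grow, so it is natural to ask for the schedulable priority order with the least average WCRT.

Zhao and Zeng (2019) found that this costs no more than the algorithm of Audsley (2001). Their *WCET Monotonic* strategy fills the priority levels from the bottom. Among the tasks that count in the objective, it always prefers the longest one that is schedulable at the current level. This algorithm is the feasibility test inside their optimization framework based on Maximal Unschedulable Deadline Assignments (MUDAs).

Its optimality rests on two assumptions. The *first* is that no deadline exceeds its period. The *second* is that non-preemptive tasks are analyzed with a sufficient test instead of the exact one. Zhao and Zeng give an example in which their strategy fails without the second assumption. However, Audsley's algorithm needs neither assumption, so one may hope that another selection rule restores optimality.

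We show that no efficient rule does, unless P = NP. For arbitrary deadlines we also determine what is possible instead. Our contributions, all for one processor and equal weights, are the following.

- We prove strong NP-hardness for preemptive tasks whose deadlines exceed their periods by an arbitrarily small fixed fraction (Theorem 3).
- We give an approximation scheme for preemptive tasks with arbitrary deadlines. It relaxes neither the deadlines nor the processor speed. For fixed ε, it needs polynomial time and polynomially many calls to the standard response time analysis (Theorem 9). By comparison, WCET Monotonic has an unbounded ratio on two tasks.
- We show that under the Exponential Time Hypothesis (ETH), the degree of this polynomial must be $\Omega(1/\varepsilon)$ (Theorem 4).
- We prove NP-hardness for constrained deadlines under the exact non-preemptive analysis (Theorem 10).

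Section 2 defines the model. Section 3 proves the preemptive lower bounds. Section 4 introduces reserve sets, and Sect. 5 builds the approximation scheme on them. Section 6 treats non-preemptive scheduling. Section 7 reviews related work, and Sect. 8 concludes.

## 2 System model and notations

A system $\Gamma$ consists of sporadic tasks $\tau_i=\langle C_i,T_i,D_i\rangle$ on one processor. The worst-case execution time (WCET) $C_i$, period $T_i$ and deadline $D_i$ are positive integers. The utilization is $U_i=C_i/T_i$. We identify tasks with their indices, write $S+i$ for $S\cup\{i\}$, and write $C(S)$ and $U(S)$ for sums over $S$. We assume $U(\Gamma)\le1$. Scheduling is preemptive until Sect. 6.

Time $t$ ranges over the positive integers. The *workload* of a set $S$ is $W_S(t)=\sum_{j\in S}\lceil t/T_j\rceil C_j$. It satisfies

$$\max\{C(S),\,tU(S)\}\le W_S(t)\le C(S)+tU(S).\tag{1}$$

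An inequality $W_A\le W_B$ is meant for all $t$. The busy period $L(S)$ is the least $t$ with $W_S(t)\le t$, and $L(\emptyset)=0$.

Let $S$ be the set of tasks above $i$, and let $f_q$ be the least $t$ with $(q+1)C_i+W_S(t)\le t$. The WCRT of $i$ is (Lehoczky 1990)

$$R_i(S)=\max\{f_q-qT_i:\ 0\le q<\lceil L(S+i)/T_i\rceil\}.$$

In particular, $R_i(S)=f_0$ whenever $f_0\le T_i$. An order is *feasible* if $R_i\le D_i$ for every task. Given a set $\Omega\subseteq\Gamma$, the problem of Zhao and Zeng is

$$\min\ \sum_{i\in\Omega}R_i\quad\text{over all feasible priority orders.}\tag{2}$$

We assume that a feasible order exists, which Audsley's algorithm can check. We denote the optimum by OPT and the input length in bits by $N$.

An *analysis call* is one evaluation of $R_i(S)$ or $L(S)$. As is customary for priority assignment algorithms, we count it as one *step*. A call takes pseudo-polynomial time when $U(\Gamma)$ is bounded away from 1.

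**Lemma 1** *Let $i\notin S\cup S'$.*

*(a) If $W_{S'}\le W_S$, then $L(S')\le L(S)$ and $R_i(S')\le R_i(S)$.*

*(b) $L(S)\le R_i(S)\le L(S+i)$.*

*Proof* A smaller workload cannot increase a busy period or any $f_q$, which gives (a). For (b), $W_S(f_0)\le f_0$ gives $L(S)\le f_0\le R_i(S)$. Also, $t=L(S+i)$ satisfies the inequality defining $f_q$ for every $q$ in the range. □

## 3 Hardness with deadlines beyond periods

We first observe that WCET Monotonic loses every guarantee.

**Example 1** Let $\tau_1=\langle m,\,m+1,\,2m+1\rangle$, $\tau_2=\langle m+1,\,(m+1)^2,\,(m+1)^2\rangle$ and $\Omega=\Gamma$. The longer task $\tau_2$ is schedulable at the lowest level, so WCET Monotonic puts it there and obtains the sum $(m+1)^2+m$. The opposite order is feasible, with $R_2=m+1$ and $R_1=2m+1$. The ratio exceeds $m/3$.

Both lower bounds in this section use one construction. It has a set $I$ of short tasks, called *items*, and long tasks $g_1,\dots,g_m$, called *gates*.

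Choose integers $t_1\ge P>0$, and let $t_0=0$ and $t_s=t_1+(s-1)P$ for $s\ge1$. Suppose that an integer $\Lambda$ satisfies the following conditions.

- **(G1)** $W_I(t_m)\le\Lambda$ and $P\ge2(|I|+m)\Lambda$.
- **(G2)** For each item $j$ and each $1\le s\le m$, the value $\lceil t/T_j\rceil$ is constant on $[t_s,t_s+\Lambda]$.

Gate $g_s$ has WCET $t_s-t_{s-1}$ and period at least $2t_m$. Its deadline is $t_s+W_I(t_s)-\nu_s$, for an integer $0\le\nu_s\le W_I(t_s)$. Item $j$ has deadline $t_{\sigma(j)}+\Lambda$, for an index $1\le\sigma(j)\le m$.

**Lemma 2** *Let $B_s$ be the set of items below $g_s$. An order is feasible if and only if the gates appear as $g_1,\dots,g_m$ from highest to lowest and, for every $s$,*

$$B_s\subseteq\{j:\sigma(j)\ge s\}\quad\text{and}\quad W_{B_s}(t_s)\ge\nu_s.\tag{3}$$

*The sum of all WCRTs in a feasible order is*

$$\sum_{s=1}^m t_s+\sum_{s=1}^m(t_s-t_{s-1})|B_s|+\xi,\qquad 0\le\xi\le P/2.\tag{4}$$

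*Proof* The deadline of $g_s$ is less than $t_s+P$. Hence no gate can be above $g_1$, only $g_1$ can be above $g_2$, and so on.

Now suppose the gates are in this order. Consider a task with exactly $s$ gates at or above its level. Its WCRT is at least $t_s$. The workload of the tasks at or above its level, evaluated at $t_s+\Lambda$, is at most $t_s+\Lambda$. By Lemma 1(b), its WCRT lies in $[t_s,t_s+\Lambda]$. This gives (4), and it shows that the items meet their deadlines exactly when the first condition in (3) holds.

By (G2), the WCRT of $g_s$ equals $t_s+W_{I\setminus B_s}(t_s)$. This gives the second condition. □

**Theorem 3** *For every fixed $\delta>0$, problem (2) is strongly NP-hard, even when $\Omega=\Gamma$, $U(\Gamma)\le\delta$, and $D_i\le(1+\delta)T_i$ for all tasks.*

*Proof* We may assume that $\delta\le1/2$ is rational. We reduce from unsplittable flow on a path, which is strongly NP-hard (Bonsma et al. 2014).

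An instance has edges $1,\dots,\mu$ with capacities $u_e$, and requests $1,\dots,r$. Request $j$ uses the edges $l_j,\dots,l'_j$ and has demand $d_j$ and profit $p_j$. All numbers are positive integers. The question is whether some set of requests respects every capacity and has profit at least $p^*$. We assume $d_1\le\dots\le d_r$ and $p^*\le\sum_jp_j$. Define

$$M=1+\sum_jp_j,\qquad K=(2r^2+2)M,\qquad c_j=Kd_j+2jM.$$

There are $m=1+\mu+r$ gates. Request $j$ gives two items $a_j$ and $b_j$, with WCETs $c_j$ and $c_j+p_j$. Both have $\sigma=m+1-j$. Set

$$\Lambda=2C(I),\qquad P=2(2r+m)\Lambda,\qquad t_1=\lceil m/\delta\rceil P.$$

The period of $a_j$ is $t_{1+l_j}-1$, that of $b_j$ is $t_{2+l'_j}-1$, and that of every gate is $\lceil2t_m/\delta\rceil$.

Every item period is at least $t_1$, and $t_m+\Lambda\le(1+\delta)t_1$. Thus (G1), (G2) and the bound on the deadlines hold. At gate $s$, every item contributes one or two jobs. Item $a_j$ contributes two exactly when $s\ge1+l_j$, and $b_j$ exactly when $s\ge2+l'_j$. The items and the gates each have total utilization at most $\delta/2$.

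With $A=\{a_1,\dots,a_r\}$, the thresholds are

$$\begin{aligned}
\nu_1&=W_A(t_1)+p^*,\\
\nu_{1+e}&=\max\{0,\ W_A(t_{1+e})-Ku_e-2r^2M\}&&(1\le e\le\mu),\\
\nu_{m+1-j}&=2(c_1+\dots+c_j)&&(1\le j\le r).
\end{aligned}$$

Placing every item as low as $\sigma$ allows satisfies (3), so the system is schedulable.

*The lowest $r$ gates select one item per request.* Take a feasible order, and list its items as $y_1,y_2,\dots$ from the lowest. By (3), the set $B_{m+1-j}$ contains only items of requests $1,\dots,j$, and its total WCET is at least $c_1+\dots+c_j$.

We show $|B_{m+1-j}|\ge j$ by induction. For $i<j$, the hypothesis implies that $y_i$ belongs to a request numbered at most $i$, so its WCET is at most $c_i+p_i$. Therefore $B_{m+1-j}$ contains, besides $y_1,\dots,y_{j-1}$, items of total WCET greater than $c_j-M>0$. This proves the claim. Items of earlier requests have WCET less than $c_j-M$. So if $|B_{m+1-j}|=j$, then $y_j\in\{a_j,b_j\}$.

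It follows that $|B_s|\ge\min\{r,m+1-s\}$ for all $s$. Let $V$ be the value of (4) at these lower bounds with $\xi=0$. A feasible order costs less than $V+P$ exactly when all the bounds are tight. In that case $B_1=\dots=B_{1+\mu}$ is a set $B$ with one item of each request. Conversely, any such $B$, placed in request order, satisfies the lowest $r$ gates with tight bounds.

*The other gates check profit and capacities.* Let $J=\{j:b_j\in B\}$. Since $W_B(t_1)=W_A(t_1)+\sum_{j\in J}p_j$, gate 1 is satisfied exactly when $J$ has profit at least $p^*$.

At gate $1+e$, replacing $a_j$ by $b_j$ changes the workload by $p_j-c_j$ if request $j$ uses $e$, and by $p_j$ or $2p_j$ otherwise. If $\ell_e$ is the total demand of $J$ on $e$, then

$$W_B(t_{1+e})=W_A(t_{1+e})-K\ell_e+\zeta,\qquad -2r^2M\le\zeta<2M.$$

Since $0\le\zeta+2r^2M<K$, this gate is satisfied exactly when $\ell_e\le u_e$.

Hence $\mathrm{OPT}<V+P$ if and only if the flow instance has a solution. All task parameters are polynomial in the size and the numbers of that instance. □

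When the flow instance has polynomially bounded numbers, every analysis call on the constructed system takes polynomial time. The hardness therefore persists when calls count as single steps. The same holds for the next bound, whose instances have large ratios $D_i/T_i$.

**Theorem 4** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, no algorithm approximates problem (2) with arbitrary deadlines within $1+\varepsilon$ in $O(N^{c/\varepsilon})$ steps. This holds even when $\Omega=\Gamma$.*

*Proof* In $k$-SUM, we ask whether $k$ of the positive integers $a_1,\dots,a_r$ add up to $b$. We may assume $k<r$ and $b\le\sum_ja_j$. Replace each $a_j$ by $4a_j+1$ and $b$ by $4b+k$. Let $K=3\prod_ja_j$, so that $K>\sum_j a_j$ and $K/a_j=4\mu_j+3$ for an integer $\mu_j$.

Use two gates of period $4P$, with

$$\Lambda=rK,\qquad t_1=P=2(r+2)\Lambda\prod_j(4\mu_j+1).$$

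Item $j$ has $C_j=a_j$, $T_j=4P/(4\mu_j+1)$ and $\sigma(j)=2$. Then $P/T_j=\mu_j+\frac14$ and $T_j\ge8\Lambda$. Consequently

$$W_{\{j\}}(t_1)=(\mu_j+1)a_j=\frac{K+a_j}{4},\qquad W_{\{j\}}(t_2)=(2\mu_j+1)a_j=\frac{K-a_j}{2}.$$

Conditions (G1) and (G2) hold, and $U(\Gamma)<1$. Take $\nu_1=(kK+b)/4$ and $\nu_2=(kK-b)/2$, which are integers. Placing all items below both gates is feasible.

Condition (3) forces $|B_1|\ge k$ and $|B_2|\ge k$. If both sizes equal $k$, then $B_1=B_2$. The two gates then require this set to have sum at least $b$ and at most $b$. By (4), a yes-instance has $\mathrm{OPT}\le(2k+3.5)P$, and a no-instance has $\mathrm{OPT}\ge(2k+4)P$. An approximation with $\varepsilon\le1/(4k+8)$ separates the two.

Every analysis call on this system has a closed form. A set with $s\ge1$ gates and item set $S$ has busy period $t_s+W_S(t_s)$, and a set without gates has busy period $C(S)$. The first job of an item determines its WCRT, because all its jobs in the busy period finish in $[t_s,t_s+\Lambda]$ and $T_j>\Lambda$.

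The rest is the standard ETH argument for $k$-SUM (see Pătraşcu and Williams 2010). By the sparsification lemma (Impagliazzo et al. 2001) and the textbook reduction from 3-SAT, there is $c_0>0$ such that Subset Sum on $v$ numbers of $O(v)$ bits has no $O(2^{c_0v})$-time algorithm. Split the numbers into $k$ groups and list all subset sums of each group, tagged with their group in high-order digits. This is a $k$-SUM instance with $r\le k2^{\lceil v/k\rceil}$.

For fixed $k$, our system has $N=O(r^3v)=O(2^{4v/k})$. With $k=\lfloor1/(4\varepsilon)\rfloor-2\ge1/(5\varepsilon)$, the assumed algorithm solves Subset Sum in time $2^{(20c+O(\varepsilon))v}$. This is impossible for $c=c_0/40$ and small ε. □

## 4 The concept of reserve set

We now prepare the approximation scheme. Its main difficulty is that deadlines must be met exactly. An arbitrarily small rounding error in the workload of the low-priority tasks may make the next task unschedulable. We will compensate for such errors by giving low priority to a few additional tasks, the *reserve*.

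Number the tasks of $\Omega$ as $1,\dots,n$ so that $D_1\ge\dots\ge D_n$, and let $[p]=\{1,\dots,p\}$. Tasks outside $\Omega$ are called *free*. A task $i\notin A$ is *eligible after* $A$ if it meets its deadline when exactly the tasks of $A$ are below it. Lemma 1(a) gives the following property.

**(E)** If $i\notin A\cup B$, $W_B\ge W_A$, and $i$ is eligible after $A$, then $i$ is eligible after $B$.

For $Y\subseteq\Omega$, the operation `Extend`$(Y)$ repeatedly gives the lowest vacant level to an eligible task that is free or in $Y$. It stops when there is no such task.

**Definition 1** Let $\mathrm{cl}(Y)$ be the set that `Extend`$(Y)$ assigns when started from the empty assignment. We call $Y$ *assignable* if $Y\subseteq\mathrm{cl}(Y)$, and we write $\lambda(Y)=L(\Gamma\setminus\mathrm{cl}(Y))$.

By (E), the set $\mathrm{cl}(Y)$ is independent of the choices made and grows with $Y$. It is also fully assigned after `Extend`$(Y)$ is run from any partial assignment. By Lemma 1, every task assigned afterwards has WCRT at most $\lambda(Y)$.

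Fix an optimal order. Let $z_1,\dots,z_n$ be its tasks of $\Omega$ from the lowest, let $\rho_k$ be the WCRT of $z_k$, and let $X_k=\{z_1,\dots,z_k\}$. Lemma 1 gives $\rho_1\ge\dots\ge\rho_n$.

**Lemma 5** *Let $Y$ be assignable.*

*(a) If $j\in\Omega$ and $j<\max Y$, then $Y+j$ is assignable.*

*(b) Suppose $W_Y\ge W_{X_k}$. If $k\ge1$, then $\lambda(Y)\le\rho_k$. If $k<n$, then $Y+z_{k+1}$ is assignable.*

*Proof* (a) Let $i=\max Y$. Once $i$ has been assigned, Lemma 1(b) shows that the remaining tasks have busy period at most $D_i\le D_j$. So $j$ is assigned or eligible.

(b) Let $B$ be the set below $z_{k+1}$ in the optimal order, with $B=\Gamma$ if $k=n$. Consider the free tasks $i$ of $B$ from the lowest. If all earlier ones are in $\mathrm{cl}(Y)$, then $\mathrm{cl}(Y)$ has at least the workload of the set below $i$. By (E), $i\in\mathrm{cl}(Y)$ as well.

Hence $W_{\mathrm{cl}(Y)}\ge W_B$. This gives $\lambda(Y)\le L(\Gamma\setminus B)\le\rho_k$, and by (E) the task $z_{k+1}$ is in $\mathrm{cl}(Y)$ or eligible after it. □

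Fix an integer $b\ge1$.

**Definition 2** A *box* is a set $\{j\in\Omega:C_j\le c,\ U_j\le u\}$. A *simple set* is a set
$$\{j\in[p]:C_j>c\ \text{or}\ U_j>u\}\cup J,\qquad J\subseteq\Omega,\quad |J|\le2b.$$

There are at most $(n+1)^2$ boxes and $(n+1)^{2b+3}$ simple sets. After a small reserve is added to a set $X$, every prefix splits into a part that can be enumerated and a part whose size is comparable to that of the reserve.

**Lemma 6** *For every nonempty $X\subseteq\Omega$, there are a reserve $E\subseteq[\max X]\setminus X$ with $|E|\le2|X|/b$ and boxes $Q_1\subseteq\dots\subseteq Q_n$ with the following properties. Write $X^+=X\cup E$, $G_p=C(E\cap[p])$ and $H_p=U(E\cap[p])$.*

*(a) Every $j\in Q_p$ has $C_j\le G_p$ and $U_j\le H_p$.*

*(b) The set $X^+\cap[p]\cap Q_p$ has total WCET at most $2bG_p$ and total utilization at most $2bH_p$.*

*(c) Outside $Q_p$, the set $X^+\cap[p]$ coincides with a simple set.*

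*Proof* Let $s_1\le\dots\le s_{|X|}$ be the WCETs in $X$. For each positive multiple $r\le|X|$ of $b$, add to $E$ the task of least index in $[\max X]\setminus(X\cup E)$ with WCET at least $s_r$, if there is one. Then do the same with utilizations in place of WCETs.

Let $p'=\min\{p,\max X\}$. Let $c_p$ and $u_p$ be the largest WCET and the largest utilization in $[p']\setminus X^+$, or 0 if this set is empty. Define

$$Q_p=\{j\in\Omega:\ C_j\le\min(c_p,G_p),\ U_j\le\min(u_p,H_p)\}.$$

These boxes are nested and satisfy (a).

Suppose that $r$ is a multiple of $b$ with $s_r\le c_p$. The task attaining $c_p$ was a candidate when $r$ was processed, so the task chosen for $r$ lies in $[p]$. If $r^*$ is the largest such multiple, or 0 if there is none, then

$$s_b+s_{2b}+\dots+s_{r^*}\le G_p.$$

Thus the $r^*$ shortest tasks of $X$ have WCET at most $G_p$ each and at most $bG_p$ in total. At most $b-1$ other tasks of $X$ have WCET at most $c_p$. Those of them in $Q_p$ contribute at most $(b-1)G_p$, and $E\cap[p]$ contributes at most $G_p$. The same reasoning applies to utilizations, which proves (b).

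The set $X^+\cap[p]$ contains every $j\in[p']$ with $C_j>c_p$ or $U_j>u_p$. Its other members from $E$ lie in $Q_p$. So do its other members from $X$, with at most $2(b-1)$ exceptions. This proves (c). □

Next we show that the workload inside a box can be compared at a bounded number of instants. Let $\kappa=40b$. Let $G,H>0$, and let $Q$ be a box whose tasks have $C_j\le2G$ and $U_j\le2H$. Put $\Delta=G/(16\kappa)$.

The *grid* of $(Q,G,H)$ contains, for each integer $i\ge0$, the least $t\le\kappa^2G/H$ with $W_Q(t)\ge i\Delta$, if there is one. By (1), the grid has $O(n\kappa^3)$ points. Each can be found by binary search.

**Lemma 7** *Let $S\subseteq Q$ satisfy $C(S)\le5bG$ and $U(S)\le5bH$. There is a set $\mathcal T$ of at most $5\kappa^4$ grid points with the following property. Suppose that $A\subseteq S$, $B\subseteq\Omega$ and $\alpha\ge0$ satisfy*

$$C(A)-C(B)\le\alpha G,\qquad U(A)-U(B)\le\alpha H,$$

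*and $W_A(t)-W_B(t)\le\alpha(G+tH)$ for $t\in\mathcal T$. Then, for all $t$,*

$$W_A(t)-W_B(t)\le\alpha(G+tH)+\tfrac18\sqrt{tGH}.\tag{5}$$

*Proof* For each value of $\lfloor W_S/\Delta\rfloor$ on the grid, put the first grid point with that value into $\mathcal T$. On the grid, $W_S\le5bG(1+\kappa^2)$. Hence $|\mathcal T|\le2\kappa^2(1+\kappa^2)+1\le5\kappa^4$.

**Case 1** $tH\le G/\kappa^2$. By (1), the left side of (5) is at most $C(A)+tU(A)-C(B)\le\alpha G+5btH$. Here $tH\le\sqrt{tGH}/\kappa$ and $5b/\kappa=1/8$.

**Case 2** $tH>\kappa^2G$. By (1), the left side is at most $C(A)+tU(A)-tU(B)\le5bG+\alpha tH$. Here $G\le\sqrt{tGH}/\kappa$.

**Case 3** Otherwise, let $t'\le t$ be the grid point for $i=\lfloor W_Q(t)/\Delta\rfloor$. From $t'$ to $t$, the function $W_Q$ grows by less than $\Delta$, and hence so does $W_S$. Some $t''\in\mathcal T$ has $t''\le t'$ and $W_S(t')-W_S(t'')<\Delta$. Since $A\subseteq S$,

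$$W_A(t)-W_A(t'')<2\Delta=\frac{G}{8\kappa}\le\tfrac18\sqrt{tGH}.$$

Now use the hypothesis at $t''$ and $W_B(t)\ge W_B(t'')$. □

**Remark 1** The geometric mean in (5) grows by a constant factor whenever either $G$ or $H$ doubles. Errors made at different scales will therefore form a geometric series, even if one of the two scales never changes.

## 5 Reserve guided approximation

We now give a dynamic program that constructs substitutes for $h$ of the unknown sets $X_k$ at once.

**Definition 3** A *label* consists of:

- a box $Q$, and a set $O$ obtained by removing $Q$ from a simple set;
- a set $Z\subseteq\Omega$ with $|Z|\le1$;
- powers of two $G\in[1,C(\Omega)]$ and $H\in[\min_jU_j/2,\,1]$ such that $C_j\le2G$ and $U_j\le2H$ on $Q$;
- a set $\mathcal T$ of at most $5\kappa^4$ points of the grid of $(Q,G,H)$.

A set $Y\subseteq\Omega$ *fits* the label if $Y\setminus Q=O$ and $Y\cup Z$ is assignable. Its *signature* consists of

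$$\left\lfloor\frac{4nC(Y)}{G}\right\rfloor,\qquad\left\lfloor\frac{4nU(Y)}{H}\right\rfloor,\qquad\left\lfloor\frac{4nW_Y(t)}{G+tH}\right\rfloor\quad(t\in\mathcal T).$$

The set $Z$ is needed because a task with a shorter deadline may have to be assigned before tasks with longer deadlines become eligible.

There are $N^{O(b^4)}$ labels. The sets that fit one label differ only inside $Q$, so each entry of their signatures takes $O(n^2)$ values.

**Algorithm 1** Computing a list of $h$-tuples

1. Let $\mathcal F_0$ contain only the tuple $(\emptyset,\dots,\emptyset)$.
2. For $p=1,\dots,n$:
   - Form *candidates* from each tuple of $\mathcal F_{p-1}$ by adding task $p$ to any subset of its components.
   - For each choice of one label per component, consider the candidates $(Y^1,\dots,Y^h)$ whose components fit their labels. Group them by their $h$ signatures and their $h$ sizes $|Y^1\cup\dots\cup Y^l|$. Put one member of each group into $\mathcal F_p$.
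3. Return $\mathcal F_n$.

The algorithm takes $N^{O(hb^4)}$ steps.

**Lemma 8** *For all $1\le k_1\le\dots\le k_h\le n$, the list $\mathcal F_n$ contains a tuple such that, for every $l$, the set $Y^l$ is assignable and*

$$W_{Y^l}\ge W_{X_{k_l}},\qquad |Y^1\cup\dots\cup Y^l|\le(1+2h/b)k_l.$$

*Proof* Apply Lemma 6 to each $X_{k_l}$. We trace one tuple through the algorithm. In iteration $p$, we add $p$ to component $l$ exactly when $p\in X_{k_l}^+$. We then name labels that this candidate fits, and pass to the retained member of its group.

The grouping preserves the sizes of the unions. The final size of the $l$-th union is therefore $|X_{k_1}^+\cup\dots\cup X_{k_l}^+|\le k_l+2hk_l/b$.

The labels are chosen separately for each component, so fix one and write $X=X_{k_l}$. Let $Y_p$ be its value after iteration $p$. Let $Z_p$ consist of the task of $X\setminus[p]$ that is lowest in the optimal order, with $Z_p=\emptyset$ if there is none.

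Once $E\cap[p]$ is nonempty, let $G$ and $H$ be $G_p$ and $H_p$ rounded down to powers of two. An *epoch* is a maximal run of iterations $(a,e]$ with the same $G$ and $H$. Its box is $Q=Q_e$. Before the first epoch we use $Q=\emptyset$, $G=H=1$ and $\mathcal T=\emptyset$. We maintain three invariants.

- **(I1)** $Y_p$ coincides with $X^+\cap[p]$ outside $Q$, and $Y_p\cup Z_p$ is assignable.
- **(I2)** $Y_p$ and $X^+\cap[p]$ differ by at most $pG/(4n)$ in total WCET and by at most $pH/(4n)$ in total utilization.
- **(I3)** $W_{Y_p}\ge W_{X\cap[p]}$.

They hold for $p=0$, by Lemma 5(b) with $k=0$. For $p=n$ they prove the lemma. Before the first epoch, (I1) gives $Y_p=X\cap[p]$, so there is no error at all.

*Choice of labels.* At the start of an epoch $(a,e]$, define

$$A_p=Y_a\cup\bigl(X^+\cap(a,p]\bigr)\quad(a<p\le e),\qquad S=A_e\cap Q.$$

The boxes are nested. So (I1) and (I2) at $a$, together with Lemma 6(b), give $C(S)\le4bG+G/4\le5bG$. Likewise $U(S)\le5bH$. Throughout the epoch we use the set $\mathcal T$ that Lemma 7 provides for $S$.

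In every iteration $p$ we take $O=(X^+\cap[p])\setminus Q$ and $Z=Z_p$. Since $Q\supseteq Q_p$, this is a label by Lemma 6(a) and (c).

*The candidate fits.* Let $Y'=Y_{p-1}\cup(X^+\cap\{p\})$. By (I1), $Y'\setminus Q=O$. It remains to show that $Y'\cup Z_p$ is assignable.

**Case 1** $Z_{p-1}=\{p\}$. Then $Y'$ is assignable by (I1), and $W_{Y'}\ge W_{X\cap[p]}$ by (I3). This suffices if $Z_p$ is empty. If $Z_p=\{z_{i+1}\}$, then $X_i\subseteq X\cap[p]$, and Lemma 5(b) applies.

**Case 2** $Z_{p-1}\ne\{p\}$. Then $Z_p=Z_{p-1}$, and there is nothing to prove unless $p\in X^+$. In that case $p\le\max X$, so $Z_{p-1}$ contains a task of index greater than $p$. Lemma 5(a) applies.

The retained set $Y_p$ fits the same label, which proves (I1). It has the same signature as $Y'$, which proves (I2).

*The reserve covers the error.* Within an epoch, $Y_p$ differs from $A_p$ as a result of $p-a$ replacements by sets of equal signature. The two sets agree outside $Q$. Apply Lemma 7 to $A_p\cap Q$ and $Y_p\cap Q$ with $\alpha=(p-a)/(4n)$. It shows that the deficit $W_{X^+\cap[p]}(t)-W_{Y_p}(t)$ exceeds its value at iteration $a$ by at most

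$$\frac{p-a}{4n}(G+tH)+\frac18\sqrt{tGH}.$$

From one epoch to the next, $G$ and $H$ do not decrease and $GH$ at least doubles. Summing over the epochs, with $G$ and $H$ at their current values, gives

$$\begin{aligned}
W_{X^+\cap[p]}(t)-W_{Y_p}(t)&\le\frac{G+tH}{4}+\frac{\sqrt{tGH}}{8(1-2^{-1/2})}\\
&\le\max\{G,tH\}\le W_{E\cap[p]}(t).
\end{aligned}$$

The last inequality is (1). Since $X^+$ is the disjoint union of $X$ and $E$, this proves (I3). □

We now assemble a priority order from these tuples.

**Theorem 9** *For preemptive tasks with arbitrary deadlines, any $\Omega\subseteq\Gamma$ and any $0<\varepsilon\le1$, a feasible order of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $N^{O(\varepsilon^{-14})}$ steps, where an analysis call counts as one step.*

*Proof* It suffices to obtain the ratio $(1+\varepsilon)^5$ when $\varepsilon=1/w$ for an integer $w$. Run Algorithm 1 with $h=w^2$ and $b=2w^3$, so that $2h/b=\varepsilon$.

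Let $x_i=(1+\varepsilon)^i$, let $m\ge0$ be the least index with $x_m\ge n$, and let $k_i=\min\{n,\lfloor x_i\rfloor\}$. We carry out the following steps for each $s\in\{0,\dots,h-1\}$ and keep the best order.

***Step 1: Forming blocks.*** Cut the sequence $0,\dots,m$ after every index congruent to $s$ modulo $h$. Put $\omega_i=x_{i+2}$ for these indices, and $\omega_i=x_{i+2}-x_{i+1}$ for all others.

***Step 2: Choosing tuples.*** For each block, truncate the tuples of $\mathcal F_n$ to the length of the block, and index their components by the block. Keep the tuples in which, for every $i$, the union of the components up to $Y^i$ has at most $x_{i+1}$ tasks. In the last block, also require $Y^m=\Omega$. Among the tuples kept, choose one that minimizes $\sum_i\omega_i\lambda(Y^i)$.

The tuple given by Lemma 8 for the values $k_i$ is among those kept, since $W_Y\ge W_\Omega$ forces $Y=\Omega$. By Lemma 5(b), it has $\lambda(Y^i)\le\rho_{k_i}$.

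***Step 3: Assigning priorities.*** Call `Extend`$(Y^0),\dots,$ `Extend`$(Y^m)$ in turn. The system is schedulable, so $\mathrm{cl}(\Omega)=\Gamma$ and $\lambda(\Omega)=0$. The result is a complete feasible order.

To bound its cost, consider a block $[a,e]$. Number the tasks of $\Omega$ assigned during its calls as $1,2,\dots$. There are at most $x_{e+1}$ of them. All have WCRT at most $\lambda(Y^{a-1})$, where $\lambda(Y^{-1})$ stands for $L(\Gamma)$. For $a\le i<e$, a task whose number exceeds $x_{i+1}$ is assigned after `Extend`$(Y^i)$ has ended, so its WCRT is at most $\lambda(Y^i)$.

Represent task $j$ by the interval $(j-1,j]$ and integrate these bounds. The block costs at most

$$x_{a+1}\lambda(Y^{a-1})+\sum_{i=a}^{e-1}(x_{i+2}-x_{i+1})\lambda(Y^i).$$

Summing over the blocks and using the choice in Step 2, the total is at most

$$(1+\varepsilon)L(\Gamma)+\sum_{i<m}\omega_i\rho_{k_i}.$$

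The average of $\omega_i$ over $s$ is $(\varepsilon+\varepsilon^2)x_{i+1}=(1+\varepsilon)^3(x_i-x_{i-1})$. Since the $\rho_k$ do not increase,

$$\sum_{0\le i<m}(x_i-x_{i-1})\rho_{k_i}\le\varepsilon\rho_1+\int_1^n\rho_{\lfloor x\rfloor}\,dx\le(1+\varepsilon)\mathrm{OPT}.$$

The best order found therefore costs at most

$$(1+\varepsilon)^4\,\mathrm{OPT}+(1+\varepsilon)L(\Gamma).\tag{6}$$

It remains to remove the second term. Try every sequence of $\min\{w,n\}$ tasks of $\Omega$. Assign them from the lowest level, calling `Extend`$(\emptyset)$ before each of them and after the last. Discard the sequence if one of them is not eligible.

By (E), the sequence $z_1,z_2,\dots$ is not discarded, and $z_k$ receives a WCRT of at most $\rho_k$. If $n\le w$, this solves the problem exactly.

Otherwise, apply the whole procedure above to the system $\Gamma'$ of unassigned tasks. For the correct sequence, $\Gamma'$ lies above $z_w$ in the optimal order. Its optimum is at most $\sum_{k>w}\rho_k$, and $L(\Gamma')\le\rho_w\le\varepsilon\,\mathrm{OPT}$. By (6), the total cost is at most

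$$\bigl((1+\varepsilon)^4+\varepsilon(1+\varepsilon)\bigr)\mathrm{OPT}\le(1+\varepsilon)^5\,\mathrm{OPT}.$$

The number of steps is $N^{O(w+hb^4)}=N^{O(\varepsilon^{-14})}$. □

## 6 Hardness with exact non-preemptive analysis

We return to constrained deadlines, and consider the exact non-preemptive analysis (Davis et al. 2007) in the form of Eqs. (2)–(6) of Zhao and Zeng (2019).

Let $hp(i)$ be the set of tasks above $i$, and let $B_i$ be the largest WCET below $i$, or 0 if there is none. The busy period of $i$ is the least $t$ with $B_i+W_{hp(i)+i}(t)\le t$. The first job waits for a time $w_i$, the least positive solution of $w=B_i+W_{hp(i)}(w)$. We use only that $R_i\ge C_i+w_i$, with equality when the busy period is at most $T_i$.

**Theorem 10** *Under the exact non-preemptive analysis, problem (2) is NP-hard for constrained deadlines and $\Omega=\Gamma$. This holds even if, in every feasible order, the busy period of each task contains only one of its jobs.*

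*Proof* We reduce from Knapsack. There are $r\ge2$ objects with positive integer sizes $s_i$ and profits $p_i$, and a capacity $0\le c<\sum_is_i$. Let $\omega=1+\sum_is_i$.

*Construction.* Table 1 lists $3r+4$ items. Let $K$ be one more than the sum of all offsets. Item $y$ has WCET $K+o(y)$. Let $\Sigma$ be the total WCET of the items.

**Table 1** The items, where $1\le i\le r$

| Item $y$ | Offset $o(y)$ | First allowed position $k(y)$ |
|---|---|---|
| Two starters | $0$ | $1$ |
| $a_i$ | $4i\omega$ | $2i+1$ |
| $b_i$ | $4i\omega+2\omega$ | $2i+1$ |
| $a'_i$ | $4i\omega+s_i$ | $2i+2$ |
| Two closers | $o^*=4(r+1)\omega$ | $2r+3$ |

Put $S_i=\sum_{j\le i}(o(b_j)+o(a'_j))$, and define the increasing thresholds

$$\begin{aligned}
\theta_i&=(2i+1)K+S_{i-1}+o(b_i)-c\qquad(1\le i\le r),\\
\theta_{r+1}&=(2r+3)K+S_r+o^*-c.
\end{aligned}$$

Let $p_{r+1}=1+\sum_{i\le r}p_i$ and $M=(3r+4)\Sigma+1$. We add *timers* $g_0,\dots,g_{r+1}$. Timer $g_0$ has WCET $\Sigma$, and $g_i$ has WCET $Mp_i$ for $i\ge1$. Let $F$ be their total WCET.

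For $i\ge1$, the period of $g_i$ is $F+\Sigma-\theta_i+M\sum_{j>i}p_j$. All other tasks have period $4F$. Every timer has deadline $F+K+o^*$. Item $y$ has deadline $C_y+\phi((k(y)-1)K)$, where

$$\phi(V)=F+\Sigma-V+M\sum_{i:\,V<\theta_i}p_i.$$

On $[0,\Sigma]$, the function $\phi$ is strictly decreasing and at most $2F$. Also $\Sigma-\theta_i\ge rK>K+o^*$. Hence all deadlines are constrained. The total utilization is less than $(F-\Sigma)/F+2\Sigma/(4F)<1$.

*Feasible orders.* Suppose that some item is above the lowest timer. Either a closer is below that timer and blocks it, or both closers are above it. In both cases its response time exceeds $F+K+o^*$. So all timers must be above all items.

Conversely, let all timers be on top. Each then has busy period and WCRT at most $F+K+o^*$, and its WCRT does not depend on the order of the items. Each item has busy period at most $2F$. Thus only first jobs matter.

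List the items as $y_1,y_2,\dots$ from the lowest, and define

$$V_k=\sum_{j\le k}C_{y_j}-\max_{j<k}C_{y_j},$$

where the empty maximum is 0. The blocking of $y_k$ and the items above it add up to $\Sigma-V_k$. Iterating the waiting time equation from $F+\Sigma-V_k$ adds the second jobs of $g_{r+1},g_r,\dots$ in turn. It adds that of $g_i$ exactly when $V_k<\theta_i$. The waiting time of $y_k$ is therefore $\phi(V_k)$.

We have $K\le V_1<2K$, and $(k-1)K\le V_k<kK$ for $k\ge2$. So item $y$ meets its deadline exactly when its position is at least $k(y)$.

*Cost.* Positions before $2i+2$ always have $V_k<\theta_i$, and positions after it never do. Say that *test $i$ passes* if $V_{2i+2}\ge\theta_i$. Call the sum of $p_i$ over the failed tests the *penalty*. The WCRTs of the items add up to a constant, plus $M$ times the penalty, plus the term $\sum_k(\Sigma-V_k)\in[0,M)$. An optimal order thus minimizes the penalty.

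We show that the least penalty is $\sum_{i\le r}p_i$ minus the Knapsack optimum.

Let $J$ be a set of objects that fits. Place the starters first. Then, for $i=1,\dots,r$, place $(a_i,b_i)$ if $i\in J$ and $(b_i,a'_i)$ otherwise. Continue with the closers and then the remaining items. This order is feasible. For $i\in J$ and for $i=r+1$, the item at position $2i+1$ is the longest so far. The offsets in the first $2i$ positions add up to at least $S_{i-1}-c$. So all these tests pass.

Conversely, take a feasible order of least penalty. By the previous paragraph, it passes test $r+1$. Let $O_i$ be the sum of the offsets in the first $2i+2$ positions. For $1\le i\le r+1$,

$$V_{2i+2}\le(2i+1)K+O_{i-1}+o(y_{2i+2}).\tag{7}$$

The first two positions hold the starters. For $i\le r$, the offsets at positions $2i+1$ and $2i+2$ add up to $o(b_i)+o(a'_i)-e_i$ for some $e_i\ge0$. In particular $O_i\le S_i$. By (7), passing test $r+1$ implies $\sum_ie_i\le c$.

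If test $i\le r$ passes, then (7) gives $o(y_{2i+2})\ge o(b_i)-c>o(a'_i)$, so $y_{2i+2}=b_i$. Since $a'_i$ is not allowed at position $2i+1$, we get $e_i\ge s_i$. The objects whose tests pass therefore fit into the knapsack. □

## 7 Related work

Lehoczky (1990) gave the response time analysis for arbitrary deadlines. The algorithm of Audsley (2001) finds a feasible order in that model, and Davis et al. (2016) survey its extensions to other objectives. Richard (2002) used branch-and-bound to minimize weighted response times. The closest work is that of Zhao and Zeng (2019). For single jobs with deadlines, their strategy specializes to the backward rule of Smith (1956). The weighted version is NP-hard already for single jobs (Lenstra et al. 1977), whereas our reductions use equal weights. We know of no earlier approximation scheme for problem (2) with arbitrary deadlines.

Computing response times is NP-hard (Eisenbrand and Rothvoß 2008), as is deciding fixed-priority schedulability (Ekberg and Yi 2017). These results apply equally to the constrained-deadline case that Zhao and Zeng solve, so they do not show that choosing priorities is hard once an analysis is available. Fisher and Baruah (2005) approximate workloads to obtain a schedulability test for arbitrary deadlines. Their error is measured in processor speed, while ours is confined to the objective.

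Several of our tools have precedents. Höhn et al. (2018) relate unsplittable flow covering to min-sum scheduling. Kulik and Shachnai (2010) encode an equation by two opposing inequalities to bound the running time of approximation schemes for two-dimensional knapsack. Keeping one representative per rounded state goes back to Ibarra and Kim (1975). Letting every $b$-th element of a sorted list stand for its group resembles the linear grouping of Fernandez de la Vega and Lueker (1981). The shifted blocks of geometric checkpoints in Theorem 9 follow the approach of Sitters (2014) to minimum latency problems. Lemmas 5–8 supply what is needed to use these ideas with periodic interference and exact deadlines.

## 8 Conclusion

Unless P = NP, efficient exact minimization of the average WCRT extends neither to deadlines slightly beyond the periods nor to the exact non-preemptive analysis. The feasibility test of the MUDA framework includes a bound on the sum of the WCRTs, so it inherits both limits.

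For preemptive tasks with arbitrary deadlines, every fixed ratio above 1 is attainable with polynomially many analysis calls. Under ETH, the best exponent lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-14})$. Our scheme establishes approximability and is not intended for practical use. We leave open the exact exponent, the weighted problem with arbitrary deadlines, and whether the hardness in Theorem 10 holds in the strong sense.
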